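\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\qA}{\mathbf{A}}
\newcommand{\qF}{\mathbf{F}}
\newcommand{\qK}{\mathbf{K}}
\newcommand{\qW}{\mathbf{W}}
\newcommand{\qZ}{\mathbf{Z}}
\newcommand{\qg}{\mathbf{g}}
\newcommand{\qh}{\mathbf{h}}
\newcommand{\qn}{\mathbf{n}}
\newcommand{\qs}{\mathbf{s}}
\newcommand{\qu}{\mathbf{u}}
\newcommand{\qv}{\mathbf{v}}
\newcommand{\qw}{\mathbf{w}}
\newcommand{\qx}{\mathbf{x}}
\newcommand{\qy}{\mathbf{y}}
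\newcommand{\oM}{{\overline{M}}}
\newcommand{\oN}{{\overline{N}}}
\newcommand{\hatm}{\hat{m}}
\newcommand{\hchi}{\hat{\chi}}
\newcommand{\gc}{g_{\mathsf{c}}}
\newcommand{\agc}{\acute{g}_{\mathsf{c}}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\dRe}{\mathrm{Re}}
\newcommand{\nn}[1]{\|#1\|_N}

\begin{document}

\title{On the Mean Squared Error of LASSO with Structurally Orthogonal Matrices: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider complex LASSO with noisy measurements and a measurement matrix whose blocks are cut from independent Haar unitary matrices. Wen, Zhang, Wong, Chen, and Yuen obtained its limiting mean squared error (MSE) by the replica method. We give an elementary, rigorous proof of their formula for arbitrary block arrays, gains, and selection rates, and we show that their fixed-point equations always have a solution. The proof starts from the predicted scalar channel and splits its variables into orthogonal martingale increments. A Haar matrix maps each increment to an almost Gaussian vector, which produces an approximate LASSO solution with exactly the predicted law. A lattice-point count shows that the true solution is nearby. No state evolution theorem, spectral computation, or strongly convex perturbation is used.
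\end{abstract}

\section*{I. Introduction}
In compressed sensing, a sparse vector $\qx^0\in\bbC^{\oN}$ is to be estimated from
\begin{equation}\label{eq:model}
\qy=\qA\qx^0+\sigma_0\qw\in\bbC^{\oM},
\end{equation}
where $\qA$ is known and $\qw$ is noise. The least absolute shrinkage and selection operator (LASSO) returns
\begin{equation}\label{eq:lasso}
\hat\qx\in\operatorname*{argmin}_{\qx\in\bbC^{\oN}}\Big\{\frac1\lambda\|\qy-\qA\qx\|_2^2+\|\qx\|_1\Big\},\qquad \|\qx\|_1=\sum_i|x_i|.
\end{equation}
For large problems, $\qA$ is often assembled from pieces of fast unitary transforms. Wen \emph{et al.}~\cite{Wen} modeled such \emph{structurally orthogonal} matrices by arrays of truncated Haar matrices. Extending \cite{Kabashima,Vehkapera}, they found a formula for the limiting mean squared error (MSE) of (\ref{eq:lasso}) \cite[Proposition~1]{Wen}. Their replica derivation assumes self-averaging, an exchange of limits, a continuation from integer moments, and replica symmetry.

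Rigorous results are available for other ensembles. Bayati and Montanari \cite{Bayati} treated real Gaussian matrices through approximate message passing (AMP), and complex AMP was studied in \cite{Maleki}. Gaussian comparison has been applied to one row-orthogonal matrix at low noise \cite{Thrampoulidis} and to group LASSO with a Gaussian matrix \cite{Ghane}. Closest to our subject are the works of Gerbelot, Abbara, and Krzakala \cite{Gerbelot}, Li and Sur \cite{Li}, and Tan, Yang, and Rush \cite{Tan} on a single real rotationally invariant matrix. They invoke the state evolution theorem for vector AMP \cite{Rangan} (see also \cite{Ma,Takeuchi}) and then study the convergence of that algorithm. Message passing with several Haar transforms is considered in \cite{Cheng}. We know of no earlier rigorous proof for the general model of \cite{Wen}, which is not rotationally invariant.

In this paper, we prove the formula of \cite{Wen} from first principles. The argument has three parts.
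\begin{itemize}
\item We rewrite the fixed-point equations so that they say one thing: on each block, two pairs of scalar random variables have the same Gram matrix.
\item We couple the Haar matrices with independent samples of these variables so that the optimality conditions of (\ref{eq:lasso}) nearly hold. Martingale increments keep all limiting Gram matrices in this construction diagonal.
\item We pass from the approximate solution to the true one by a union bound in which every factor $C^N$ can be discarded.
\end{itemize}

Section II fixes the model, Section III states the results, and Section IV gives a consequence and a comparison with earlier arguments. Section V concludes. The proofs are in the appendices.

\emph{Notations}---We write $x^*$ for the conjugate, $\qA^H$ for the adjoint, $\delta_{p,r}$ for the Kronecker symbol, and $\CN(0,\zeta)$ for the circular complex Gaussian law of variance $\zeta$. The real standard Gaussian tail is $\sfQ$. The soft threshold $\eta(y)=(|y|-\frac12)_+\,y/|y|$, with $\eta(0)=0$, acts entrywise on vectors. For a vector of any length, $\nn{\qv}=\|\qv\|_2/\sqrt N$, where $N$ is the size of the Haar matrices. Positive constants $c,C$ depend only on the model and the chosen fixed point, and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, and $N$ is always taken large enough.

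\section*{II. Problem Formulation}
We work in the noisy setting of \cite{Wen}. Fix $\lambda,\sigma_0>0$ and $\rho_x\in[0,1]$. The entries of $\qx^0$ are independent, and each is $\CN(0,1)$ with probability $\rho_x$ and zero otherwise. The entries of $\qw$ are independent $\CN(0,1)$ variables.

The matrix $\qA$, called Type-C in \cite{Wen}, is an $L_r\times L_c$ array. Its block $\qA_{q,p}$ is $\sqrt{R_{q,p}}$ times an $M_q\times N_p$ submatrix of an $N\times N$ Haar unitary matrix $\qW_{q,p}$, with $R_{q,p}\ge0$. The Haar matrices, $\qx^0$, and $\qw$ are independent. By invariance, we may replace a random selection of rows and columns by the upper left corner. Vectors are divided into blocks accordingly, and are padded with zeros when a Haar matrix acts on them. We let $N\to\infty$ with
\[
N_p/N\to\mu_p\in(0,1],\qquad M_q/N\to\nu_q\in(0,1],\qquad \mu=\sum\nolimits_p\mu_p .
\]
The operator norm of $\qA$ is at most $\sum_{q,p}\sqrt{R_{q,p}}$.

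A pair $(q,p)$ with $R_{q,p}>0$ is an \emph{edge} between the vertices ``row $q$'' and ``column $p$''. We assume that each column has an edge. A column without one is not measured, has $\hat\qx_p=\mathbf 0$, and can be deleted. Finally, $\hat\qx$ is any measurable choice of minimizer in (\ref{eq:lasso}).

\section*{III. Analytical Results}
The prediction is that an entry of block $p$ behaves like the output $x_p$ of the scalar channel
\begin{equation}\label{eq:channel}
Y_p=\hatm_px_p^0+z_p,\qquad x_p=\eta(Y_p)/\hatm_p,
\end{equation}
where $x_p^0$ is distributed as a signal entry and $z_p\sim\CN(0,\hchi_p)$ is independent of it. To specify $\hatm_p$ and $\hchi_p$, put
\[
\gc(\zeta)=\zeta e^{-\frac1{4\zeta}}-\sqrt{\pi\zeta}\,\sfQ\Big(\frac1{\sqrt{2\zeta}}\Big),\qquad
\agc(\zeta)=e^{-\frac1{4\zeta}}-\sqrt{\frac{\pi}{4\zeta}}\,\sfQ\Big(\frac1{\sqrt{2\zeta}}\Big),
\]
and define the following functions of $\hatm_p,\hchi_p>0$:
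\begin{subequations}\label{eq:defs}
\begin{align}
m_p&=\mu_p\rho_x\,\agc(\hatm_p^2+\hchi_p),\\
Q_p&=\mu_p\big[(1-\rho_x)\gc(\hchi_p)+\rho_x\gc(\hatm_p^2+\hchi_p)\big]/\hatm_p^2,\\
\chi_p&=\mu_p\big[(1-\rho_x)\agc(\hchi_p)+\rho_x\agc(\hatm_p^2+\hchi_p)\big]/\hatm_p,\\
V_p&=\mu_p\rho_x-2m_p+Q_p .
\end{align}
\end{subequations}
The equations of \cite{Wen} are
\begin{subequations}\label{eq:wen}
\begin{gather}
\hatm_p=\sum_q\frac{\Delta_{q,p}}{\chi_p},\qquad \hchi_p=\sum_q\hchi_{q,p},\label{eq:wen-a}\\
\Gamma^\star_{q,p}=\frac{1-\Delta_{q,p}}{\chi_p},\qquad
\Delta_{q,p}=\nu_q\frac{R_{q,p}/\Gamma^\star_{q,p}}{\lambda+\sum_lR_{q,l}/\Gamma^\star_{q,l}},\label{eq:wen-b}\\
\hchi_{q,p}=\sum_r\Big(V_r-\frac{\sigma_0^2\chi_r}{\lambda}\Big)\Gamma'_{q,p,r}+\frac{V_p}{\chi_p^2}-\frac{\sigma_0^2}{\lambda}\Gamma^\star_{q,p},\label{eq:wen-c}
\end{gather}
\end{subequations}
where
\begin{equation}\label{eq:gammaprime}
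\Gamma'_{q,p,r}=\frac{\Delta_{q,p}\Delta_{q,r}\Gamma^\star_{q,p}\Gamma^\star_{q,r}}{(1-2\Delta_{q,p})(1-2\Delta_{q,r})}\Big(\nu_q+\sum_l\frac{\Delta_{q,l}^2}{1-2\Delta_{q,l}}\Big)^{-1}-\frac{(\Gamma^\star_{q,r})^2}{1-2\Delta_{q,r}}\delta_{p,r}.
\end{equation}
The singularity of (\ref{eq:gammaprime}) at $\Delta_{q,l}=\frac12$ is removable; see Appendix B.

\begin{Proposition}\label{prop:main}
The system (\ref{eq:wen}) has a solution in which all $\hatm_p$, $\hchi_p$, and $\Gamma^\star_{q,p}$ are positive. For every such solution and every $p$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\E\,\Big|\,\frac{1}{\oN}\|\hat\qx_p-\qx_p^0\|_2^2-\mse_p\Big|=0,\qquad
\mse_p=\frac{\mu_p\rho_x-2m_p+Q_p}{\mu}.
\end{equation}
In particular, the average MSE of the whole vector tends to $\sum_p\mse_p$.
\end{Proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

It follows that all such solutions give the same $\mse_p$. By Jensen's inequality, the MSE conditional on $\qA$ also converges in $L^1$, which is the self-averaging assumed in \cite{Wen}.

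One normalization needs comment. The statement of \cite[Proposition~1]{Wen} prints the symbol $\mse_p$ where (\ref{eq:wen-c}) has $V_p=\mu\,\mse_p$, whereas its derivation in \cite[Appendix~A]{Wen} uses that symbol for $V_p$. We follow the derivation. This is the consistent reading, since placing two independent copies of a system on the diagonal doubles $\mu$ without changing either copy.

The proof uses a more symmetric form of (\ref{eq:wen}). Assign to each edge numbers $a_{q,p},b_{q,p},\hchi_{q,p}>0$ and $\omega_{q,p}\ge0$. With sums taken over edges, set
\[
\hatm_p=\sum_qa_{q,p},\quad \hchi_p=\sum_q\hchi_{q,p},\quad
D_q=\lambda+\sum_pR_{q,p}b_{q,p},\quad \Sigma_q=\sigma_0^2+\sum_pR_{q,p}\omega_{q,p},
\]
and require
\begin{subequations}\label{eq:sym}
\begin{align}
a_{q,p}+\frac1{b_{q,p}}&=\frac1{\chi_p}, &
\hchi_{q,p}+\frac{\omega_{q,p}}{b_{q,p}^2}&=\frac{V_p}{\chi_p^2},\label{eq:col}\\
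\frac1{a_{q,p}}+b_{q,p}&=\frac{D_q}{\nu_qR_{q,p}}, &
\frac{\hchi_{q,p}}{a_{q,p}^2}+\omega_{q,p}&=\frac{\Sigma_q}{\nu_qR_{q,p}}.\label{eq:row}
\end{align}
\end{subequations}

\begin{Proposition}\label{prop:sym}
The system (\ref{eq:sym}) has a solution. Its solutions correspond to the solutions of (\ref{eq:wen}) with $\hatm_p,\hchi_p,\Gamma^\star_{q,p}>0$ through $\Delta_{q,p}=a_{q,p}\chi_p$ and $\Gamma^\star_{q,p}=1/b_{q,p}$.
\end{Proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section*{IV. Discussions}
\subsection*{A. Horizontal Concatenation}
The form (\ref{eq:sym}) explains a coincidence recorded in \cite[Observation~1]{Wen}.

\begin{Corollary}
Let $L\nu\le1$. One block with column rate $\mu_1$, row rate $\nu$, and gain $R$ has the same limiting MSE as a row of $L$ blocks, each with column rate $\mu_1$, row rate $L\nu$, and gain $R/L$.
\end{Corollary}
\begin{IEEEproof}
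Copy a solution for the single block to all $L$ edges. The quantities $\chi_p$, $V_p$, $D_q$, $\Sigma_q$, and $\nu_qR_{q,p}$ are unchanged, so (\ref{eq:sym}) still holds. Both limits equal $V_1/\mu_1$.
\end{IEEEproof}

\subsection*{B. Relation to Earlier Proofs}
Several ingredients are borrowed. The plan of finding an approximate stationary point and then bounding a restricted singular value is that of Bayati and Montanari \cite{Bayati}. Revealing a random matrix one product at a time goes back to Bolthausen \cite{Bolthausen}; Haar versions appear in \cite{Rangan,Takeuchi,Lu}. The orthogonality in (\ref{eq:moments}) below is the principle behind orthogonal and vector AMP \cite{Ma,Rangan}. Orthogonal increments driven by Brownian motion were used by Montanari \cite{Montanari} to optimize spin glasses, and our recursion (\ref{eq:times}) is an analogue of the overlap recursion in \cite{Bolthausen}. Lemma~\ref{lem:thin} and the bound (\ref{eq:apriori}) adapt the volume argument for Kashin's theorem \cite{Kashin}.

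The simplification comes from starting at the limit. A message passing proof needs a state evolution theorem for correlated iterates, and then an analysis of their convergence \cite{Li}. Here the final Gaussian variables are prescribed, and the intermediate quantities are conditional expectations. One short induction (Lemma~\ref{lem:coupling}) then replaces state evolution. Convergence follows from the martingale convergence theorem and the monotonicity of the subgradient (Lemma~\ref{lem:times}). Neither step becomes longer when there are many blocks.

The last step must handle a feature of the complex problem. The support of a solution can exceed the number of measurements, so $\qA$ need not be injective on it. Injectivity is needed only for vectors with prescribed phases, but those phases depend on $\qA$. Lemma~\ref{lem:count} deals with this dependence by counting all approximate solutions on a grid. It is a crude, determinant-free version of a Kac--Rice count.

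\section*{V. Conclusion}
The replica formula of \cite{Wen} holds for every Type-C Haar ensemble, with convergence in $L^1$. Apart from elementary Gaussian and volume calculations, the proof uses Haar invariance, the law of large numbers, martingale convergence, and a finite-dimensional fixed-point theorem. It does not address the scrambled Fourier matrices used in the simulations of \cite{Wen}.

\section*{Appendix A: Proof of Proposition \ref{prop:main}}
By Proposition~\ref{prop:sym}, it suffices to fix a solution of (\ref{eq:sym}) and prove (\ref{eq:main}). We omit the indices of $a,b,\omega,R,\Delta$ when the edge is clear. Put $\Delta=a\chi_p$ and $k_p=\hatm_p\chi_p$. The left equations in (\ref{eq:sym}) give
\begin{equation}\label{eq:delta}
\chi_p=(1-\Delta)b,\qquad \Delta=\frac{\nu_qRb}{D_q},\qquad
\sum_q\Delta_{q,p}=k_p,\qquad \sum_p\Delta_{q,p}=\nu_q\Big(1-\frac{\lambda}{D_q}\Big)<\nu_q .
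\end{equation}

Call $(x,g)\in\bbC^2$ \emph{compatible} if $|g|\le\frac12$ and $x=2|x|g$. This says that $2g$ is a subgradient of $|\cdot|$ at $x$, or equivalently that $x=\eta(x+g)$. Two compatible pairs satisfy $\dRe\,x^*g=|x|/2\ge\dRe\,x^*g'$, and hence
\begin{equation}\label{eq:mono}
\dRe\,(x-x')^*(g-g')\ge0 .
\end{equation}
The optimality condition for (\ref{eq:lasso}) is that $\hat\qx$ and $\hat\qg=\qA^H(\qy-\qA\hat\qx)/\lambda$ are entrywise compatible.

\subsection*{A.1 The Scalar Model}
For $Y\sim\CN(0,\zeta)$, integrating $\Prob(|Y|>r)=e^{-r^2/\zeta}$ gives
\[
\E|\eta(Y)|^2=\gc(\zeta),\qquad \E\,\eta(Y)Y^*=\zeta\agc(\zeta),\qquad 2\agc(\zeta)-\Prob(|Y|>\tfrac12)=\gc(\zeta)/\zeta>0 .
\]
Given whether $x_p^0$ vanishes, $Y_p$ in (\ref{eq:channel}) is Gaussian with variance $\hchi_p$ or $\hatm_p^2+\hchi_p$. Let $\theta_p$ be an independent Bernoulli$(\mu_p)$ variable and let $e_p=\theta_p(x_p-x_p^0)$. Gaussian regression on $Y_p$ yields $\E|e_p|^2=V_p$ and $\E\,e_pz_p^*=\chi_p\hchi_p$. Together with the Cauchy--Schwarz inequality, these facts show that for any $\hatm_p,\hchi_p>0$,
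\begin{equation}\label{eq:basic}
V_p\ge\chi_p^2\hchi_p,\qquad k_p<\mu_p\Prob(|Y_p|>\tfrac12)<2k_p,\qquad\text{and so}\quad k_p<1 .
\end{equation}

The \emph{data} at column $p$ are $(\theta_p,x_p^0)$. The data at row $q$ are $\theta'_q\sim\text{Bernoulli}(\nu_q)$ and $w_q\sim\CN(0,1)$. For each edge take $z_{q,p}\sim\CN(0,\hchi_{q,p})$ and $z'_{q,p}\sim\CN(0,\omega_{q,p})$. All these variables are independent, and $z_p=\sum_qz_{q,p}$. Define
\begin{align*}
g_p&=Y_p-\eta(Y_p), & g_{q,p}&=z_{q,p}-ae_p, & f_{q,p}&=e_p-bg_{q,p},\\
s_q&=\frac{\theta_q'}{D_q}\Big(\sigma_0w_q-\sum_p\sqrt{R_{q,p}}\,z'_{q,p}\Big), & u_{q,p}&=z'_{q,p}+b\sqrt R\,s_q, & f'_{q,p}&=\sqrt R\,s_q+au_{q,p}.
\end{align*}
Then $(x_p,g_p)$ is compatible, and
\begin{equation}\label{eq:local}
\sum_qg_{q,p}=g_p\ \text{ if }\theta_p=1,\qquad
\sum_p\sqrt{R_{q,p}}\,u_{q,p}=\sigma_0w_q-\lambda s_q\ \text{ if }\theta'_q=1 .
\end{equation}
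Moreover, the invertible linear map $(\alpha,\beta)\mapsto(\alpha-b\beta,\ \beta+a\alpha)$ sends
\begin{equation}\label{eq:change}
(e_p,\ g_{q,p})\mapsto(f_{q,p},\ z_{q,p}),\qquad (u_{q,p},\ \sqrt R\,s_q)\mapsto(z'_{q,p},\ f'_{q,p}).
\end{equation}

By the left equations in (\ref{eq:sym}),
\[
\frac{e_p}{\chi_p}=z_{q,p}+\frac{f_{q,p}}{b},\qquad \frac{D_qs_q}{\nu_q\sqrt R}=\frac{f'_{q,p}}{a}-z'_{q,p}.
\]
Both decompositions are orthogonal, because $\E\,e_pz_{q,p}^*=\chi_p\hchi_{q,p}$ and $\E\,s_q(z'_{q,p})^*=-\nu_q\sqrt R\,\omega/D_q$. Their left sides have second moments $V_p/\chi_p^2$ and $\Sigma_q/(\nu_qR)$. The right equations in (\ref{eq:sym}) therefore give
\begin{equation}\label{eq:moments}
\E\,f_{q,p}z_{q,p}^*=\E\,f'_{q,p}(z'_{q,p})^*=0,\qquad \E|f_{q,p}|^2=\E|z'_{q,p}|^2,\qquad \E|f'_{q,p}|^2=\E|z_{q,p}|^2 .
\end{equation}
Thus the two images in (\ref{eq:change}) have the same Gram matrix, and so do $(e_p,g_{q,p})$ and $(u_{q,p},\sqrt R\,s_q)$. Summing the off-diagonal entries over all edges and using (\ref{eq:local}), we obtain
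\begin{equation}\label{eq:energy}
\sum_p\E\,e_p^*g_p=\sum_q\E\,(\sigma_0w_q-\lambda s_q)^*s_q .
\end{equation}

\subsection*{A.2 Construction of an Approximate Solution}
Give each edge both directions, and let $-d$ be the reverse of $d$. Set
\[
(F_d,Z_d,\qW_d)=\begin{cases}(f_{q,p},\ z'_{q,p},\ \qW_{q,p}),& d\text{ from column $p$ to row $q$},\\ (f'_{q,p},\ z_{q,p},\ \qW_{q,p}^H),& d\text{ from row $q$ to column $p$}.\end{cases}
\]
Each $F_d$ is a function of the data at the starting vertex of $d$ and of the variables $Z_{d'}$ entering that vertex. By (\ref{eq:moments}), $F_d$ and $Z_d$ have the same second moment $\tau_d$, and $\E F_dZ_{-d}^*=0$. Our aim is to make $\qW_d$ map $N$ samples of $F_d$ nearly onto $N$ samples of $Z_d$.

Write $Z_d=B_d(\tau_d)$, where the $B_d$ are complex Brownian motions with $\E|B_d(t)|^2=t$, independent of each other and of the data. Starting from $t_d^0=0$, define
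\begin{equation}\label{eq:times}
\cF_j=\sigma\big(\text{data},\ B_d(t_d^i)\text{ for all $d$ and }i\le j\big),\qquad t_d^{j+1}=\E\big|\E[F_d\mid\cF_j]\big|^2 .
\end{equation}
The deterministic times $t_d^j$ are nondecreasing in $j$ and at most $\tau_d$. Note that
\begin{equation}\label{eq:incr}
F_d\text{ is orthogonal to every increment of $B_{-d}$ in }[0,\tau_{-d}],
\end{equation}
since the conditional mean of such an increment, given the data and all the $Z_{d'}$, is a constant multiple of $Z_{-d}$.

\begin{Lemma}\label{lem:times}
For every $d$, $t_d^j\to\tau_d$ as $j\to\infty$.
\end{Lemma}
\begin{IEEEproof}
Let $t_d$ be the limit. By martingale convergence, $t_d=\E|\E[F_d\mid\cF_\infty]|^2$. The remainders $Z_d-B_d(t_d)$ are independent of $\cF_\infty$. Resample all of them, and let $\partial X$ denote the resulting change in a variable $X$. The two copies are conditionally independent given $\cF_\infty$, so, using (\ref{eq:incr}),
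\[
\E|\partial F_d|^2=2(\tau_d-t_d)=\E|\partial Z_d|^2,\qquad \E\,\partial F_d(\partial Z_{-d})^*=0 .
\]
The differences thus satisfy (\ref{eq:moments}). As in A.1, $(\partial e_p,\partial g_{q,p})$ and $(\partial u_{q,p},\sqrt R\,\partial s_q)$ have the same Gram matrix. Since the data are unchanged, the summation leading to (\ref{eq:energy}) now gives
\[
\sum_p\E\,(\partial e_p)^*\partial g_p=-\lambda\sum_q\E|\partial s_q|^2 .
\]
The left side has nonnegative real part by (\ref{eq:mono}). Hence $\partial s_q=0$ almost surely, and equality of the Gram matrices gives $\partial g_{q,p}=0$.

Given whether $x_p^0$ vanishes, the two copies of $Y_p$ are centered and jointly Gaussian. So with positive probability $\theta_p=1$ and both copies have modulus below $\frac12$. On that event, $\partial Y_p=\partial g_p=0$ by (\ref{eq:local}). But $\partial Y_p=\sum_q\partial z_{q,p}$ is a sum of independent Gaussians, so all their variances vanish. Then $\partial f_{q,p}=0$ as well, and $t_d=\tau_d$ in both directions.
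\end{IEEEproof}

For $j\ge1$, let $Z_d^j=B_d(t_d^j)-B_d(t_d^{j-1})$, and define $F_d^j$ by $F_d^1+\dots+F_d^j=\E[F_d\mid\cF_{j-1}]$. Then
\begin{equation}\label{eq:orth}
\E|F_d^j|^2=\E|Z_d^j|^2=t_d^j-t_d^{j-1},\qquad \{F_d^j,\ Z_{-d}^j: j\ge1\}\text{ is an orthogonal family}.
\end{equation}
Indeed, increments of a martingale are orthogonal. Also, $\E[F_d\mid\cF_j]$ is orthogonal to $Z_{-d}^i$, by (\ref{eq:incr}) if $i\le j$ and by independence if $i>j$.

We now pass to vectors of length $N$. As data at column $p$, use the mask $(1_{n\le N_p})_{n\le N}$ and the true signal $\qx_p^0$, extended by independent samples. At row $q$, use $(1_{n\le M_q})_{n\le N}$ and the true noise in the same way. Once Gaussian vectors are supplied, a bold letter denotes the corresponding scalar function applied entrywise. Suppose that these Gaussian vectors have independent entries of the right variances and are independent of each other and of the data. Then empirical averages at a vertex converge in probability to the scalar expectations, by the law of large numbers on each of the two parts of the mask.

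\begin{Lemma}\label{lem:coupling}
Let $\delta>0$. On an extension of the probability space there are vectors $\qZ_d\sim\CN(\mathbf0,\tau_d\mathbf I_N)$, independent of each other and of the data, such that w.h.p.\ $\nn{\qW_d\qF_d-\qZ_d}\le\delta$ for all $d$.
\end{Lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:times}, fix $\ell$ such that $2(\tau_d-t_d^\ell)^{1/2}<\delta$ for all $d$. We go through the pairs $(j,d)$ with $j\le\ell$, in order of increasing $j$. At step $(j,d)$ the vector $\qF_d^j$ is already determined. We reveal $\qW_d\qF_d^j$ and construct $\qZ_d^j\sim\CN(\mathbf0,v\mathbf I_N)$, where $v=t_d^j-t_d^{j-1}$, independent of the data and of all earlier steps, such that
\begin{equation}\label{eq:step}
\nn{\qW_d\qF_d^j-\qZ_d^j}\to0\quad\text{in probability}.
\end{equation}
Steps with $v=0$ involve only zero vectors and are skipped.

Before the step, $\qW_d$ is known on the span $\cV$ of the earlier vectors $\qF_d^i$ and $\qW_{-d}\qF_{-d}^i$, and $\dim\cV\le2\ell$. By induction, the latter vectors are close to $\qZ_{-d}^i$. Hence, by (\ref{eq:orth}), the normalized Gram matrix of these spanning vectors together with $\qF_d^j$ tends to a diagonal matrix with positive diagonal. The component of $\qF_d^j$ in $\cV$ therefore has norm $\nn{\cdot}$ tending to zero, and the other component $\qF^\perp$ has $\nn{\qF^\perp}^2\to v$.

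By Lemma~\ref{lem:haar}, given the past, $\qn=\qW_d\qF^\perp/\|\qF^\perp\|_2$ is uniform on the unit sphere of $(\qW_d\cV)^\perp$. (If $\qF^\perp=\mathbf0$, draw such an $\qn$ afresh.) Take a fresh vector $\boldsymbol\gamma\sim\CN(\mathbf0,v\mathbf I_N)$, with components $\boldsymbol\gamma^\parallel$ in $\qW_d\cV$ and $\boldsymbol\gamma^\perp$ orthogonal to it, and put
\[
\qZ_d^j=\boldsymbol\gamma^\parallel+\|\boldsymbol\gamma^\perp\|_2\,\qn .
\]
Given the past, this vector has the law of $\boldsymbol\gamma$. Since $\nn{\boldsymbol\gamma^\parallel}\to0$ and $\nn{\boldsymbol\gamma^\perp}^2\to v$, it satisfies (\ref{eq:step}).

Finally, let $\qZ_d$ be $\sum_{j\le\ell}\qZ_d^j$ plus a fresh $\CN(\mathbf0,(\tau_d-t_d^\ell)\mathbf I_N)$ vector. Both $\nn{\qZ_d-\sum_{j\le\ell}\qZ_d^j}^2$ and $\nn{\qF_d-\sum_{j\le\ell}\qF_d^j}^2$ tend to $\tau_d-t_d^\ell$. As $\qW_d$ is unitary, the triangle inequality completes the proof.
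\end{IEEEproof}

Inverting the map in (\ref{eq:change}) shows that w.h.p.\ both $\nn{\qW_{q,p}\mathbf e_p-\qu_{q,p}}$ and $\nn{\qg_{q,p}-\sqrt R\,\qW_{q,p}^H\qs_q}$ are at most $C\delta$. Form $\tilde\qx,\tilde\qg\in\bbC^{\oN}$ from the first $N_p$ samples of $x_p,g_p$, and form $\tilde\qs\in\bbC^{\oM}$ from the first $M_q$ samples of $s_q$. By (\ref{eq:local}), w.h.p.
\begin{equation}\label{eq:approx}
\nn{\qA^H\tilde\qs-\tilde\qg}\le C\delta,\qquad \nn{\qy-\qA\tilde\qx-\lambda\tilde\qs}\le C\delta .
\end{equation}
The vectors $\tilde\qx,\tilde\qg$ are compatible, and the law of $(\qx^0,\tilde\qx,\tilde\qg,\tilde\qs)$ does not depend on $\delta$. In particular,
\begin{equation}\label{eq:lln}
\nn{\tilde\qx_p-\qx_p^0}^2\to V_p\quad\text{in probability}.
\end{equation}

\subsection*{A.3 Two Counting Bounds}
By (\ref{eq:basic}), we can fix $\kappa\in(0,\frac14)$ such that, for all $p$,
\begin{equation}\label{eq:kappa}
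\mu_p\Prob(|Y_p|>\tfrac12-\kappa)<2k_p-3\kappa,\qquad \mu_p\Prob(\tfrac18<|Y_p|<\tfrac14)>2\kappa .
\end{equation}

\begin{Definition}
A product $\cU=\prod_p\cU_p$ of real subspaces $\cU_p\subset\bbC^{N_p}$ is \emph{thin} if $\dim_\bbR\cU_p\le(2k_p-\kappa)N$ for all $p$. It is \emph{$r$-bad} if $\max_p\nn{\qh_p}>(r+1)\nn{\qA\qh}$ for some $\qh\in\cU$.
\end{Definition}

\begin{Lemma}\label{lem:thin}
There are constants $C_0,C$ with the following property. For each deterministic thin $\cU$ and $r\ge1$, there is a deterministic countable set $\cH\subset\cU$ such that $\cU$ can be $r$-bad only if $\nn{\qA\qh}\le C_0$ for some $\qh\in\cH$, and
\[
\sum_{\qh\in\cH}\Prob(\nn{\qA\qh}\le C_0)\le C^Nr^{-\kappa N}.
\]
\end{Lemma}
\begin{IEEEproof}
In each $\cU_p$ take the integer lattice of a Euclidean orthonormal basis. Let $\cH$ consist of the points of the product lattice with $\max_p\nn{\qh_p}\ge r$. Scale a vector witnessing badness so that $\max_p\nn{\qh_p}=r+1$. Rounding moves each block by at most $1$ in $\nn{\cdot}$, and $\qA$ has bounded norm. This proves the first claim.

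Fix $\qh$ and $q$, and choose the neighbor $p$ of $q$ with the largest $\nn{\qh_p}$. Lemma~\ref{lem:ball}(a), applied to $\qW_{q,p}\qh_p$ with the other matrices fixed, gives
\[
\Prob(\nn{(\qA\qh)_q}\le C_0)\le C^N\max(1,\nn{\qh_p})^{-(2M_q-4)} .
\]
Rows without edges are ignored. By (\ref{eq:delta}), $2M_q-4\ge2N\sum_l\Delta_{q,l}$. Since the block rows are independent and $\sum_q\Delta_{q,p}=k_p$,
\[
\Prob(\nn{\qA\qh}\le C_0)\le C^N\prod_p\max(1,\nn{\qh_p})^{-2k_pN}.
\]
By Lemma~\ref{lem:ball}(b), the sum of the $p$th factor over lattice points with $\nn{\qh_p}\ge r$ is at most
\[
\sum_{j\ge0}C^N(2^{j+1}r)^{(2k_p-\kappa)N}(2^jr)^{-2k_pN}\le C^Nr^{-\kappa N}.
\]
Taking $r=1$ and adding the at most $C^N$ points with $\nn{\qh_p}<1$, we see that its sum over the whole lattice is at most $C^N$. Every point of $\cH$ has a block of norm at least $r$, so the second claim follows.
\end{IEEEproof}

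A first consequence is
\begin{equation}\label{eq:apriori}
\nn{\hat\qx}\le C\ \text{ w.h.p.},\qquad \E\nn{\hat\qx}^4\le C .
\end{equation}
To see this, note that the at most $2^{\oN}$ coordinate spaces $\bbC^J$ with $|J|\le\kappa N$ are thin. For a large constant $r$, none is $r$-bad outside an event of probability at most $e^{-N}$. Comparison with $\qx=\mathbf0$ in (\ref{eq:lasso}) gives $\nn{\qA\hat\qx}\le2\nn{\qy}$ and $\|\hat\qx\|_1\le N\nn{\qy}^2/\lambda$. The set $J=\{i:|\hat x_i|>\|\hat\qx\|_1/(\kappa N)\}$ has at most $\kappa N$ elements, and $\nn{\hat\qx_{J^c}}\le\|\hat\qx\|_1/(N\sqrt\kappa)$. Outside the exceptional event, $\nn{\hat\qx_J}\le C\nn{\qA\hat\qx_J}$, so $\nn{\hat\qx}\le C(1+\nn{\qy}^2)$. On that event we still have $\nn{\hat\qx}\le\sqrt N\nn{\qy}^2/\lambda$. Since $\nn{\qy}\le C(\nn{\qx^0}+\nn{\qw})$ is bounded w.h.p.\ and in every moment, (\ref{eq:apriori}) follows.

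Next we allow the subspace to depend on an approximate solution. Fix a constant $C_1\ge1$, and let $0<\epsilon<1$.

\begin{Definition}
A \emph{candidate} consists of index sets $I,J\subset\{1,\dots,\oN\}$ and vectors $\qv\in\bbC^{\oN}$, $\qs\in\bbC^{\oM}$ with real and imaginary parts in $\epsilon\bbZ$ and $\nn{\qv},\nn{\qs}\le C_1$. With $\qg=\qv-\eta(\qv)$, we require that
\begin{enumerate}
\item the space $\cU=\{\qh: h_i\in\bbR g_i\text{ for }i\in I\setminus J,\ h_i=0\text{ for }i\notin I\cup J\}$ is thin;
\item each block has at least $\kappa N$ indices $i\notin I\cup J$ with $|g_i|\ge\frac1{10}$.
\end{enumerate}
The candidate is \emph{realized} if
\begin{equation}\label{eq:realized}
\nn{\qA^H\qs-\qg}\le C_1\epsilon,\qquad \nn{\qy-\qA\eta(\qv)-\lambda\qs}\le C_1\epsilon .
\end{equation}
\end{Definition}

\begin{Lemma}\label{lem:count}
There is an $r$, independent of $\epsilon$, such that for each sufficiently small fixed $\epsilon$, w.h.p.\ no realized candidate has an $r$-bad space $\cU$.
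\end{Lemma}
\begin{IEEEproof}
Fix a candidate and a point $\qh$ of the set $\cH$ given by Lemma~\ref{lem:thin}. Condition on all the vectors $\qW_{q,p}\qh_p$, which determine $\qA\qh$. By Lemma~\ref{lem:haar}, the vectors $\sqrt{R_{q,p}}\,\qW_{q,p}^H\qs_q$ are then independent. Each is a known multiple of $\qh_p$ plus a uniform vector on a sphere in $\qh_p^\perp$, of known radius $\varrho_{q,p}$ in the norm $\nn{\cdot}$.

By requirement 2), $\qg_p$ is at distance at least $\sqrt\kappa/10$ from $\bbC\qh_p$ in that norm. If $C_1\epsilon\le\sqrt\kappa/20$, the first inequality in (\ref{eq:realized}) is therefore impossible unless $\sum_q\varrho_{q,p}\ge\sqrt\kappa/20$ for every $p$. In that case, apply Lemma~\ref{lem:ball}(a) to the largest sphere for each $p$. The first inequality then has conditional probability at most $C^N\epsilon^{2\oN-4L_c}$.

Given all the matrices and $\qx^0$, the second inequality confines $\sigma_0\qw$ to a ball. The density of $\sigma_0\qw$ is at most $C^N$, so this has probability at most $C^N\epsilon^{2\oM}$ by Lemma~\ref{lem:ball}(b). The same lemma shows that there are at most $C^N\epsilon^{-2\oN-2\oM}$ candidates. Summing over $\qh$ and over candidates, we bound the probability of failure by
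\[
C^N\,\epsilon^{-2\oN-2\oM}\cdot r^{-\kappa N}\cdot\epsilon^{2\oN-4L_c}\cdot\epsilon^{2\oM}=\epsilon^{-4L_c}(Cr^{-\kappa})^N .
\]
Here $C$ may depend on $C_1$, but not on $\epsilon$ or $r$. Choose $r\ge1$ with $Cr^{-\kappa}<1$.
\end{IEEEproof}

\subsection*{A.4 Completion of the Proof}
Fix a small $\epsilon>0$ and use (\ref{eq:approx}) with $\delta=\epsilon^2$. The estimates below hold w.h.p., with constants independent of $\epsilon$. Let $\qh=\hat\qx-\tilde\qx$. Then $\nn{\qh}\le C$ by (\ref{eq:apriori}), and (\ref{eq:approx}) gives
\[
\nn{\qA^H\qA\qh/\lambda+\hat\qg-\tilde\qg}\le C\epsilon^2 .
\]
Taking the inner product with $\qh$ and using (\ref{eq:mono}), we obtain successively
\begin{equation}\label{eq:close}
\nn{\qA\qh}\le C\epsilon,\qquad \nn{\hat\qg-\tilde\qg}\le C\epsilon .
\end{equation}

Round $\tilde\qx+\tilde\qg$ and $\tilde\qs$ to nearest grid points $\qv$ and $\qs$. The maps $\eta$ and $\mathrm{id}-\eta$ are $1$-Lipschitz, so $\eta(\qv)$ and $\qg=\qv-\eta(\qv)$ differ from $\tilde\qx$ and $\tilde\qg$ by at most $\epsilon$ in each entry. Thus $\nn{\qv},\nn{\qs}\le C_1$ and (\ref{eq:realized}) hold for a suitable constant $C_1$. Put
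\[
I=\{i:|\tilde g_i|>\tfrac12-\kappa\},\qquad J=\{i:|\hat x_i|+|\tilde x_i|>C_2\ \text{ or }\ |\hat g_i-\tilde g_i|\ge\kappa\}.
\]
By Markov's inequality, $|J|\le\kappa N$ if the constant $C_2$ is large and $\epsilon$ is small. In the scalar model $|g_p|=\min(|Y_p|,\frac12)$. Hence, by (\ref{eq:kappa}), block $p$ has at most $(2k_p-3\kappa)N$ indices in $I$, and at least $2\kappa N$ indices with $\frac18<|\tilde g_i|<\frac14$. For $\epsilon<\frac1{40}$, it follows that $(I,J,\qv,\qs)$ is a realized candidate.

Outside $I\cup J$, both $|\tilde g_i|$ and $|\hat g_i|$ are below $\frac12$, so $h_i=0$. On $I\setminus J$, compatibility gives $h_i=2|\hat x_i|\hat g_i-2|\tilde x_i|\tilde g_i$. Replacing these entries by $2(|\hat x_i|-|\tilde x_i|)g_i$ produces a vector $\qh'\in\cU$ with
\[
\nn{\qh-\qh'}\le2C_2\big(\nn{\hat\qg-\qg}+\nn{\tilde\qg-\qg}\big)\le C\epsilon .
\]
By Lemma~\ref{lem:count} and (\ref{eq:close}), $\nn{\qh'}\le C\nn{\qA\qh'}\le C\epsilon$. Therefore $\nn{\hat\qx-\tilde\qx}\le C\epsilon$.

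Since $\epsilon$ is arbitrary, (\ref{eq:lln}) implies that $\nn{\hat\qx_p-\qx_p^0}^2\to V_p$ in probability. The moment bound in (\ref{eq:apriori}) gives uniform integrability, and hence convergence in $L^1$. Dividing by $\oN/N\to\mu$ proves (\ref{eq:main}). \hfill$\blacksquare$

\section*{Appendix B: Proof of Proposition \ref{prop:sym}}
From Appendix A we use only the scalar relations (\ref{eq:delta}), (\ref{eq:basic}), and (\ref{eq:energy}).

\subsection*{B.1 Equivalence of the Two Systems}
For a pair with $R_{q,p}=0$, the system (\ref{eq:wen}) gives $\Delta_{q,p}=\hchi_{q,p}=0$ and $\Gamma^\star_{q,p}=1/\chi_p$, and the pair drops out of the other equations. On edges, put $a=\Delta/\chi_p$ and $b=1/\Gamma^\star_{q,p}$, and define $\omega$ by the right equation in (\ref{eq:col}). Then (\ref{eq:wen-b}) is equivalent to the left equations in (\ref{eq:sym}), so (\ref{eq:delta}) holds.

Fix $q$. The Sherman--Morrison formula shows that (\ref{eq:gammaprime}) is the $(p,r)$ entry of $-\qK^{-1}$, where
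\[
K_{p,r}=b_{q,p}b_{q,r}\big[(1-2\Delta_{q,p})\delta_{p,r}+\Delta_{q,p}\Delta_{q,r}/\nu_q\big].
\]
The matrix $\qK$ is always positive definite, so this identity also defines $\Gamma'$ when some $\Delta_{q,l}=\frac12$. Indeed, replacing $\nu_q$ by $1$ decreases the bracket as a quadratic form. The resulting symmetric matrix has positive diagonal, and it becomes strictly diagonally dominant when column $r$ is divided by $1-\Delta_{q,r}$, because $\sum_l\Delta_{q,l}<1$.

Equation (\ref{eq:wen-c}) now reads
\[
\sum_rK_{p,r}\Big(\frac{\omega_{q,r}}{b_{q,r}^2}-\frac{\sigma_0^2}{\lambda b_{q,r}}\Big)=V_p-\frac{\sigma_0^2\chi_p}{\lambda}.
\]
By (\ref{eq:delta}), $\sum_rK_{p,r}/b_{q,r}=\chi_p-\lambda\Delta^2/(\nu_qR)$, and the equation reduces to
\[
V_p=(1-2\Delta)\omega+\Delta^2\Sigma_q/(\nu_qR).
\]
On the other hand, the definition of $\omega$ says that $V_p=(1-\Delta)^2\omega+\Delta^2\hchi_{q,p}/a^2$. Subtracting shows that (\ref{eq:wen-c}) is equivalent to the right equation in (\ref{eq:row}).

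It remains to check that a solution of (\ref{eq:wen}) has $\omega\ge0$ and $\hchi_{q,p}>0$. Write $x^-=\max(-x,0)$ and set
\[
\alpha_{q,p}=\chi_p(1-\Delta)\hchi_{q,p}^-,\qquad \beta_{q,p}=\nu_q(1-\Delta)R\,\omega^-/D_q .
\]
The right equations in (\ref{eq:sym}), together with $V_p\ge\chi_p^2\hchi_p$ and (\ref{eq:delta}), imply
\[
\beta_{q,p}\le\chi_p\Delta_{q,p}\sum_{l\ne q}\hchi_{l,p}^-,\qquad
\alpha_{q,p}\le\frac{\Delta_{q,p}}{D_q}\sum_l(1-\nu_q\delta_{l,p})R_{q,l}\,\omega_{q,l}^- .
\]
Summing and using (\ref{eq:delta}) gives $\sum_q\beta_{q,p}\le k_p\sum_q\alpha_{q,p}$ and $\sum_p\alpha_{q,p}\le\sum_p\beta_{q,p}$. As every $k_p<1$, all negative parts vanish. Finally, (\ref{eq:row}) and $\sigma_0>0$ give $\hchi_{q,p}>0$.

\subsection*{B.2 Existence}
For $t\in[0,1]$, define a map $\Psi_t$ on positive arrays $(a_{q,p},\hchi_{q,p})$ as follows. Compute $\chi_p$ and $V_p$ from (\ref{eq:defs}) with $t\mu_p$ in place of $\mu_p$. Put
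\[
b=\frac{\chi_p}{1-a\chi_p},\qquad \omega=\frac{V_p-\chi_p^2\hchi_{q,p}}{(1-a\chi_p)^2},
\]
which are finite and nonnegative by (\ref{eq:basic}). Then solve (\ref{eq:row}) for new values of $a$ and $\hchi_{q,p}$. These satisfy
\begin{equation}\label{eq:box}
\nu_qR/D_q\le a\le R/\lambda,\qquad \hchi_{q,p}\ge a^2\sigma_0^2/R .
\end{equation}
The map is jointly continuous in $t$ and its argument, and $\Psi_0$ is constant. By Lemma~\ref{lem:ls} in logarithmic coordinates, it suffices to bound the fixed points above and away from zero, uniformly in $t\in(0,1]$.

Such a fixed point solves (\ref{eq:sym}) with rates $t\mu_p$, so (\ref{eq:energy}) applies. Compatibility gives $\dRe\,(x_p-x_p^0)^*g_p\ge(|x_p|-|x_p^0|)/2$. Using also $\Sigma_q\ge\sigma_0^2$, $D_q\ge\lambda$, and (\ref{eq:delta}), we get
\[
\frac t2\sum_p\mu_p(\E|x_p|-1)\le\sum_q\nu_q\Big(\frac{\sigma_0^2}{D_q}-\frac{\lambda\Sigma_q}{D_q^2}\Big)\le\frac{\sigma_0^2}{\lambda}\sum_pk_p\le\frac{t\mu\sigma_0^2}{\lambda}.
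\]
Thus $\E|\eta(Y_p)|\le C\hatm_p$, where constants now depend on the model only. Since $\hatm_p\le C$ by (\ref{eq:box}), this forces $\hchi_p\le C$, and then $k_p\le\Prob(|Y_p|>\frac12)\le1-c$. The Gaussian tail formula and Jensen's inequality also give
\[
k_p^4\le\Prob(|Y_p|>\tfrac12)^4\le\Prob(|Y_p|>1)\le2\,\E|\eta(Y_p)|\le C\hatm_p .
\]
If $D_q\ge2\lambda$, then by (\ref{eq:delta}) some $p$ has $k_p\ge\Delta_{q,p}\ge\nu_q/(2L_c)$. For this $p$ we obtain $\hatm_p\ge c$, so $b_{q,p}\le1/(\hatm_p(1-k_p))\le C$ and $D_q=\nu_qR_{q,p}b_{q,p}/\Delta_{q,p}\le C$. Every $D_q$ is therefore bounded, and (\ref{eq:box}) supplies the required lower bounds. \hfill$\blacksquare$

\section*{Appendix C: Mathematical Tools}
The following three facts are standard.

\begin{Lemma}\label{lem:haar}
Suppose that independent Haar unitary matrices are probed by revealing finitely many products $\qW\qv$ or $\qW^H\qv$, each $\qv$ being determined by earlier answers and by randomness independent of the matrices. For each $\qW$, let $\cV$ be spanned by the inputs to $\qW$ and the outputs of $\qW^H$. Given the history, the matrices are independent, and each is known on $\cV$ and acts as a Haar unitary map from $\cV^\perp$ to $(\qW\cV)^\perp$.
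\end{Lemma}
\begin{IEEEproof}
Right multiplication by a unitary matrix fixing $\qv$ preserves both the law of $\qW$ and the value of $\qW\qv$. This proves the claim for one product. Induct, applying the same argument to the unrevealed map or to its inverse.
\end{IEEEproof}

\begin{Lemma}\label{lem:ball}
(a) Let $\qn$ be uniform on the sphere $\nn{\qn}=\varrho>0$ in a complex subspace of $\bbC^N$ of codimension at most one. Let $\mathbf P$ keep the first $M\ge3$ coordinates. For all $\qu\in\bbC^M$ and $\epsilon>0$,
\[
\Prob(\nn{\mathbf P\qn-\qu}\le\epsilon)\le2^N(\epsilon/\varrho)^{2M-4}.
\]
(b) The ball $\{\qv\in\bbR^n:\nn{\qv}\le\varrho\}$ has volume at most $e^{\pi N}\varrho^n$. If $n=O(N)$ and $\varrho\ge1$, it contains at most $C^N\varrho^n$ integer points.
\end{Lemma}
\begin{IEEEproof}
(a) Let $n$ be the dimension of the subspace. It contains a subspace of dimension $m=M-2<n$ supported on the first $M$ coordinates. The projection of $\qn/\|\qn\|_2$ onto the latter has density $\frac{(n-1)!}{\pi^m(n-m-1)!}(1-\|\qv\|_2^2)^{n-m-1}$ on the unit ball. The event confines this projection to a ball of volume $\pi^m(\epsilon/\varrho)^{2m}/m!$, and $\binom{n-1}{m}\le2^N$.

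(b) The volume bound follows from $\int e^{-\pi\|\qv\|_2^2}\,\mathrm d\qv=1$ and scaling. The unit cubes centered at the integer points lie in the ball of radius $\varrho+\sqrt{n/N}\le C\varrho$.
\end{IEEEproof}

\begin{Lemma}[Leray--Schauder {\cite[Theorem 11.6]{Gilbarg}}]\label{lem:ls}
Let $(t,\qv)\mapsto\Psi_t(\qv)$ be a continuous map from $[0,1]\times\bbR^n$ to $\bbR^n$, with $\Psi_0$ constant. If the fixed points of all the maps $\Psi_t$ lie in one bounded set, then $\Psi_1$ has a fixed point.
\end{Lemma}

\begin{thebibliography}{99}

\bibitem{Wen}
C.-K. Wen, J. Zhang, K.-K. Wong, J.-C. Chen, and C. Yuen, ``On sparse vector recovery performance in structurally orthogonal matrices via LASSO,'' arXiv:1410.7295, 2014.

\bibitem{Kabashima}
Y. Kabashima, M. Vehkaper\"a, and S. Chatterjee, ``Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices,'' \emph{J. Stat. Mech.}, P12003, 2012.

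\bibitem{Vehkapera}
M. Vehkaper\"a, Y. Kabashima, and S. Chatterjee, ``Analysis of regularized LS reconstruction and random matrix ensembles in compressed sensing,'' arXiv:1312.0256, 2013.

\bibitem{Bayati}
M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~4, pp.~1997--2017, 2012.

\bibitem{Maleki}
A. Maleki, L. Anitori, Z. Yang, and R. G. Baraniuk, ``Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP),'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, pp.~4290--4308, 2013.

\bibitem{Thrampoulidis}
C. Thrampoulidis and B. Hassibi, ``Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values,'' arXiv:1503.07236, 2015.

\bibitem{Ghane}
R. Ghane, V. Malik, and B. Hassibi, ``A convex Gaussian min-max theorem for matrix variables,'' arXiv:2612.44434.

\bibitem{Gerbelot}
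C. Gerbelot, A. Abbara, and F. Krzakala, ``Asymptotic errors for convex penalized linear regression beyond Gaussian matrices,'' arXiv:2002.04372, 2020.

\bibitem{Li}
Y. Li and P. Sur, ``Spectrum-aware debiasing: A modern inference framework with applications to principal components regression,'' arXiv:2309.07810, 2023.

\bibitem{Tan}
B. Tan, A. Yang, and C. Rush, ``Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs,'' arXiv:2608.07432, 2026.

\bibitem{Rangan}
S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' arXiv:1610.03082, 2016.

\bibitem{Ma}
J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, pp.~2020--2033, 2017.

\bibitem{Takeuchi}
K. Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' arXiv:1701.05284, 2017.

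\bibitem{Cheng}
Y. Cheng, L. Liu, S. Liang, J. H. Manton, and L. Ping, ``Orthogonal AMP for problems with multiple measurement vectors and/or multiple transforms,'' arXiv:2304.08038, 2023.

\bibitem{Bolthausen}
E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, pp.~333--366, 2014.

\bibitem{Lu}
Y. M. Lu, ``Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

\bibitem{Montanari}
A. Montanari, ``Optimization of the Sherrington--Kirkpatrick Hamiltonian,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science (FOCS)}, 2019.

\bibitem{Kashin}
B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~41, no.~2, pp.~334--351, 1977.

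\bibitem{Gilbarg}
D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd~ed. Springer, 1983.

\end{thebibliography}
\end{document}
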